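# Totally Asynchronous Price Adjustment for Convex Multicommodity Network Flow Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex multicommodity flow problem when each node adjusts its own vector of prices using arbitrarily old prices of its neighbors. For one commodity with essentially unique optimal prices, relaxation is known to tolerate such delays. We show that with two commodities it can diverge, and so can every price-exchanging method in which a node with fixed information drives its own flow imbalance to zero.

We then give a method that converges. Each node moves its prices along the projection of its imbalance on a fixed narrow cone. Suppose that the problem is feasible, the arc constraints are polyhedral, and the arc costs are strongly convex with Lipschitz gradients. Then the prices converge from any initial state to an optimal vector, at a linear rate in the number of asynchronous rounds. Only prices are exchanged, the stepsize does not depend on the delays, and neither diagonal dominance nor uniqueness of the optimal prices is needed. The cone depends on the constraint polyhedra and on a bound for the condition numbers of the arc costs. With one more scalar per node a universal cone can be used, and the flows then converge for every feasible problem with closed, strongly convex arc costs.

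## 1. Introduction

Let $(N,A)$ be a directed graph with $n$ nodes and no loops, shared by $K$ commodities. Arc $(i,j)$ carries a flow vector $f_{ij}\in R^K$ at a cost $g_{ij}(f_{ij})$, and node $i$ has a supply vector $b_i\in R^K$. The problem is

$$\text{minimize}\ \sum_{(i,j)\in A} g_{ij}(f_{ij})\qquad\text{subject to}\quad b_i+\sum_{(m,i)\in A}f_{mi}-\sum_{(i,j)\in A}f_{ij}=0,\quad i\in N. \tag{1}$$

Throughout, each $g_{ij}:R^K\to(-\infty,+\infty]$ is closed and strongly convex with modulus $\mu_{ij}>0$, and (1) has a feasible solution of finite cost. There is then a unique optimal flow $f^*$. Our main result uses one further condition.

**Assumption 1:** Each $g_{ij}$ is infinite outside a polyhedron $F_{ij}$. On $F_{ij}$ it agrees with a differentiable function $\hat g_{ij}$ such that, for some $M_{ij}\ge\mu_{ij}$ and all $f,f'\in F_{ij}$,

$$(\nabla\hat g_{ij}(f')-\nabla\hat g_{ij}(f))\cdot(f'-f)\ge\mu_{ij}|f'-f|^2,\qquad |\nabla\hat g_{ij}(f')-\nabla\hat g_{ij}(f)|\le M_{ij}|f'-f|. \tag{2}$$

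This allows nonnegative flows, capacities shared among the commodities, and smooth congestion costs that depend on the total flow of an arc. The coupling between commodities need not be weak.

The dual problem assigns a price vector $p_i\in R^K$ to each node and minimizes

$$q(p)=\sum_{(i,j)\in A}g^*_{ij}(p_i-p_j)-\sum_{i\in N}b_i\cdot p_i , \tag{3}$$

where $g_{ij}^*$ is the conjugate of $g_{ij}$ [2]. We call $p_i-p_j$ the *tension* of the arc. The flow associated with $p$ is $f_{ij}(p)=\nabla g^*_{ij}(p_i-p_j)$, and $\nabla g_{ij}^*$ is Lipschitz with constant $1/\mu_{ij}$. The *surplus* of node $i$ is

$$s_i(p)=b_i+\sum_{(m,i)\in A}f_{mi}(p)-\sum_{(i,j)\in A}f_{ij}(p)=-\nabla_iq(p). \tag{4}$$

In the relaxation method a node resets $p_i$ so that its surplus vanishes. For $K=1$, Bertsekas and El Baz [1] proved that this method converges *totally asynchronously*, that is, with any order of updates and with unbounded delays. Their proof fixes the price of one node, requires the remaining optimal prices to be unique, and rests on monotonicity of the relaxation mapping. They also report Tseng's observation that, within monotropic programming, this monotonicity goes no further than single commodity networks with positive gains. This leaves out the multicommodity problem, which is the one that arises in routing.

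The other standard route to total asynchronism is a contraction in a maximum norm, which calls for some form of diagonal dominance [3], [4], [10]. Methods that do without these properties ask for something else:

- The routing method of [6] and the network methods of [5] assume bounded delays.
- The results of [7], [8] allow unbounded delays, but use statistical assumptions or stepsizes that depend on the delays.
- The method of [9] uses a master processor that holds the whole iterate.
- A synchronizer [11] simulates any synchronous method, by means of control messages and waiting.

We know of no earlier method for (1) in which the nodes exchange only their own prices, apply a fixed rule to whatever values they hold, and converge under arbitrary delays. The purpose of this paper is to give one. Its iteration is

$$p_i:=p_i+\frac1{L_i}\,\Pi(\tilde s_i). \tag{5}$$

Here $\tilde s_i$ is the surplus that node $i$ computes from the prices available to it, and $\Pi$ is the projection on a circular cone $C\subset R^K$ common to all nodes. This projection takes $O(K)$ operations. The constant $L_i$ is any positive number at least equal to the sum of $1/\mu$ over the arcs incident to $i$. No price is held fixed.

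The method rests on two observations. First, if $C$ is narrow and suitably oriented, a move within $C$ by one node makes every move within $C$ at least as profitable for its neighbors as it was before. Old information can then only cause a node to underestimate the benefit of its step, and $q$ decreases whatever the delays. Second, restricting moves to $C$ creates no false equilibria. A node is at rest when its surplus lies in the polar cone of $C$. That cone contains no line and the surpluses add to zero, so all nodes are at rest only when all surpluses vanish.

For one commodity, the idea of letting prices only rise and concluding from the zero total surplus is well known. It underlies $\epsilon$-relaxation, including its totally asynchronous version [12], [14], and push-relabel methods [13]. These are the closest precursors of (5). What is new here is that a suitable cone exists for coupled commodities, together with an analysis that needs no order-preserving mapping.

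Section 2 constructs the cone. Section 3 proves the main result, Proposition 6. Section 4 removes Assumption 1 at the price of one more scalar per node. Section 5 shows that relaxation itself fails for $K=2$. Unlike [1], we require strong rather than strict convexity.

We write $|\cdot|$ for the Euclidean norm, $\|s\|_1=\sum_i|s_i|$, and $\|p\|_\infty=\max_i|p_i|$. Distances between price vectors are measured in $\|\cdot\|_\infty$.

## 2. Structure of the Dual Problem

Fix a unit vector $v\in R^K$ and a number $\theta\in(0,1/4]$. Define the closed convex cones

$$C(\theta)=\{\lambda(v+u)\mid\lambda\ge0,\ |u|\le\theta\},\qquad D=\{d\mid v\cdot d\ge3\theta|d|\}, \tag{6}$$

and let $C=C(\theta)$. Thus $C$ consists of the vectors that make an angle of at most $\arcsin\theta$ with $v$, and $D\cap(-D)=\{0\}$. If $c=\lambda(v+u)\in C$ and $d\in D$, then $c\cdot d\ge2\theta\lambda|d|$ and $|c|\le2\lambda$. Hence

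$$c\cdot d\ge\theta|c||d|,\qquad c\in C,\ d\in D. \tag{7}$$

We call the pair $(v,\theta)$ *compatible* with the costs if

$$\nabla g^*_{ij}(y+c)-\nabla g^*_{ij}(y)\in D\qquad\text{for all }(i,j)\in A,\ y\in R^K,\ c\in C(2\theta). \tag{8}$$

**Proposition 1:** Let Assumption 1 hold, and let $\kappa\ge M_{ij}/\mu_{ij}$ for all arcs. Let $\eta\in(0,1]$ be such that $|P_Sv|\ge\eta$ whenever $S\ne\{0\}$ is the subspace parallel to a face of some $F_{ij}$, where $P_S$ is the orthogonal projection on $S$. Then $(v,\theta)$ is compatible for every $\theta\le\eta/(7\kappa)$.

**Proof:** Drop the arc subscripts. Fix $y$ and $c=v+u$ with $|u|\le2\theta$. Consider the Lipschitz curve $f(\tau)=\nabla g^*(y+\tau c)$. The vector $y+\tau c-\nabla\hat g(f(\tau))$ is normal to $F$ at $f(\tau)$.

Suppose that $\tau<\tau'$ and that $f(\tau)$ and $f(\tau')$ lie in the relative interior of the same face, with parallel subspace $S$. Put
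$$d=f(\tau')-f(\tau)\in S,\qquad w=\nabla\hat g(f(\tau'))-\nabla\hat g(f(\tau)).$$
Both normal vectors are orthogonal to $S$, so $P_Sw=(\tau'-\tau)P_Sc$. By (2),

$$(\tau'-\tau)\,c\cdot d=w\cdot d\ge\mu|d|^2\ge\kappa^{-1}|d||w|\ge\kappa^{-1}(\tau'-\tau)|d||P_Sc|.$$

If $d\neq0$, then $S\ne\{0\}$ and $|P_Sc|\ge\eta-2\theta$. Therefore

$$v\cdot d\ge c\cdot d-2\theta|d|\ge(\eta/\kappa-4\theta)|d|\ge3\theta|d|.$$

So $d\in D$ in every case.

Now divide the real line into finitely many sets, according to the face whose relative interior contains $f(\tau)$. Each set has at most countably many isolated points. For almost every $\tau$, therefore, the derivative of $f$ exists and is a limit of difference quotients that lie in $D$. Since $D$ is a closed convex cone, integration gives $f(\lambda)-f(0)\in D$ for all $\lambda\ge0$. Q.E.D.

There are finitely many faces, $F_{ij}$ itself included, so almost every $v$ admits some $\eta>0$. In the usual case $F_{ij}$ is defined by bounds on the individual commodities and on their sum. Every $S\neq\{0\}$ then contains a coordinate vector or a difference of two coordinate vectors. We may therefore take

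$$v\ \text{proportional to}\ (1,2,\dots,K),\qquad \theta=\frac1{7\kappa\sqrt{2K^3}}.$$

This choice does not depend on the graph, the supplies or the values of the bounds.

For a compatible pair, the function $q$ has the following properties.

(a) It is convex and differentiable, and $s_i=-\nabla_iq$ is $L_i$-Lipschitz in $p_i$.

(b) $\sum_i v\cdot s_i(p)=0$ for all $p$.

(c) If $p'_i=p_i$ and $p'_j-p_j\in C$ for all $j\ne i$, then $s_i(p')-s_i(p)\in D$.

Property (b) holds because feasibility implies $\sum_ib_i=0$. For (c), each arc incident to $i$, whatever its orientation, contributes to $s_i(p')-s_i(p)$ a difference of the form (8).

Define the *residual* of node $i$ by

$$r_i(p)=|\Pi(s_i(p))|=\max\{c\cdot s_i(p)\mid c\in C,\ |c|\le1\}. \tag{9}$$

The next proposition says that the residuals control the surpluses, and that the residual of a node can be reduced only by its own moves.

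**Proposition 2:** Let (a)–(c) hold. Then

$$\theta\|s(p)\|_1\le2\sum_ir_i(p). \tag{10}$$

Moreover, if $p'_j-p_j\in C$ for all $j\ne i$, then

$$r_i(p')\ge r_i(p)-L_i|p'_i-p_i|. \tag{11}$$

**Proof:** Choose $u$ with $|u|=\theta$ and $u\cdot s_i=\theta|s_i|$. By (9), $v\cdot s_i+\theta|s_i|\le|v+u|\,r_i\le2r_i$. Adding over $i$ and using (b) gives (10).

For (11), first change the prices of the nodes $j\ne i$. By (c), (7) and (9), this does not decrease $r_i$. Then change $p_i$ and use (a). Q.E.D.

We next relate the surpluses to the error. Define

$$E_{ij}(y)=g^*_{ij}(y)+g_{ij}(f^*_{ij})-y\cdot f^*_{ij},\qquad G(p)=\sum_{(i,j)\in A}E_{ij}(p_i-p_j). \tag{12}$$

Because $f^*$ is feasible, $G(p)$ is the sum of $q(p)$ and the optimal cost of (1). Each $E_{ij}$ is nonnegative and vanishes exactly on

$$Z_{ij}=\partial g_{ij}(f_{ij}^*)=\{y\mid\nabla g^*_{ij}(y)=f^*_{ij}\}.$$

The strongly convex function $g_{ij}(f)-y\cdot f$ is minimized at $\nabla g^*_{ij}(y)$, so

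$$G(p)\ge\sum_{(i,j)\in A}\frac{\mu_{ij}}2|f_{ij}(p)-f^*_{ij}|^2. \tag{13}$$

Let $P^*$ be the set of minimizers of $q$. The following error bound is of the type developed by Luo and Tseng [15]. We include a proof for completeness.

**Proposition 3:** Let Assumption 1 hold. Then $P^*=\{p\mid G(p)=0\}$, and this set is nonempty. For every $G_0$ there is a constant $\beta$ such that $G(p)\le G_0$ implies

$$\operatorname{dist}(p,P^*)\le\beta\sqrt{G(p)},\qquad \beta^{-1}\|s(p)\|_1\le\sqrt{G(p)}\le\beta\|s(p)\|_1. \tag{14}$$

**Proof:** The constraints are polyhedral and the cost is differentiable, so Lagrange multipliers exist. Hence $P^*$ is the nonempty set of vectors $p$ with $p_i-p_j\in Z_{ij}$ on every arc.

Fix an arc and drop the subscripts. The set $Z$ is the normal cone of $F$ at $f^*$, translated by $\nabla\hat g(f^*)$. Let $y$ be at distance $\delta>0$ from $Z$. The projection of $y-\nabla\hat g(f^*)$ on the tangent cone of $F$ at $f^*$ has length $\delta$. Thus $(y-\nabla\hat g(f^*))\cdot w=\delta$ for some unit tangent vector $w$.

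Since $F$ is a polyhedron, there is a $\lambda_0>0$, independent of $w$, such that $f^*+\lambda w\in F$ for $0\le\lambda\le\lambda_0$. Take $\lambda=\min\{\delta/M,\lambda_0\}$ and use this point in the definition of $g^*(y)$. This gives

$$E(y)\ge\lambda\delta-\tfrac12M\lambda^2\ge\tfrac12\min\{\delta^2/M,\ \lambda_0\delta\}.$$

On the set $\{G\le G_0\}$, therefore, the distance of each tension from $Z_{ij}$ is at most a constant times $\sqrt G$. By Hoffman's theorem [16], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. This proves the first inequality in (14).

The second inequality follows from (13), since $f^*$ has zero surplus at every node. The third follows from the first and from convexity, which gives $G(p)\le\|s(p)\|_1\operatorname{dist}(p,P^*)$. Q.E.D.

## 3. Convergence Analysis of the Asynchronous Method

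We use the totally asynchronous model of [4], which contains that of [1]. Each node stores its own price and has a buffer for the price of each neighbor. The initial prices and buffer contents are arbitrary. Messages may be delayed, lost, repeated or delivered out of order.

Number the computations in order of completion, breaking ties arbitrarily. Let $p(t)$ be the vector of the nodes' own prices after $t$ computations. At step $t$ one node $i$ sets

$$p_i(t+1)=p_i(t)+\frac1{L_i}\Pi\big(s_i(\tilde p)\big), \tag{15}$$

where $\tilde p_i=p_i(t)$ and the neighbors' prices $\tilde p_j$ are read from its buffers. The remaining coordinates do not affect $s_i$, and for them we put $\tilde p_j=p_j(t)$. We call (15) the *asynchronous cone method* (ACM).

**Assumption 2:** Every node computes infinitely often. From some time $t_0$ on, each buffer value used at step $t$ has the form $\tilde p_j=p_j(\tau_j(t))$ with $0\le\tau_j(t)\le t$, and $\tau_j(t)\to\infty$ as $t\to\infty$.

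If the buffers initially contain the initial prices, we can take $t_0=0$. Given $t_k$, let $t_{k+1}$ be the first time by which every node has completed a step $t\ge t_k$ that uses only values with $\tau_j(t)\ge t_k$. We call $[t_k,t_{k+1}]$ a *round*. Rounds are finite by Assumption 2, but their lengths need not be bounded, and the nodes are not aware of them.

The *travel* of a node during an interval is the sum of the lengths of its steps. A step from $p$ to $p^+$ that changes only $p_i$, by a vector $\Delta$, is called *admissible* if

$$\Delta\in C,\qquad L_i|\Delta|\le r_i(p),\qquad q(p)-q(p^+)\ge\theta\,r_i(p)|\Delta|. \tag{16}$$

A sequence of such steps is also called admissible. This definition involves only the true prices.

**Proposition 4:** Let (a)–(c) hold, and let the ACM satisfy Assumption 2.

(i) Every step of the ACM from time $t_0$ on is admissible.

(ii) Suppose that node $i$ travels at least $r_i(p)/L_i$ in an admissible sequence that starts at $p$. Then its steps decrease $q$ by a total of at least $\theta r_i(p)^2/(2L_i)$.

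(iii) Let $t_0\le a\le t$, and suppose that node $i$ computes at step $t$ using only values with $\tau_j(t)\ge a$. Then it travels at least $r_i(p(a))/L_i$ during $[a,t+1]$.

Consequently, with $\Lambda=\sum_iL_i$,

$$q(p(t_k))-q(p(t_{k+1}))\ge\frac{\theta^3}{8\Lambda}\|s(p(t_k))\|_1^2. \tag{17}$$

**Proof:** (i) Write $p=p(t)$ and $\tilde r=r_i(\tilde p)$. Every step lies in $C$, so $p_j-\tilde p_j\in C$ for all $j$. By (c), the vector $e=s_i(p)-s_i(\tilde p)$ lies in $D$. From (7) and (9),

$$\tilde r\le r_i(p)\le\tilde r+|e|.$$

The step $\Delta$ satisfies $L_i|\Delta|=\tilde r$ and $s_i(\tilde p)\cdot\Delta=\tilde r|\Delta|$. By (a) and (7),

$$q(p)-q(p^+)\ge s_i(p)\cdot\Delta-\tfrac12L_i|\Delta|^2\ge\big(\tfrac12\tilde r+\theta|e|\big)|\Delta|\ge\theta\,r_i(p)|\Delta|.$$

(ii) Put $r=r_i(p)$. By (11), the residual of node $i$ is at least $\max\{r-L_i\ell,0\}$ when it has traveled a distance $\ell$. This bound is nonincreasing in $\ell$. By (16), the total decrease is therefore at least

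$$\theta\int_0^{r/L_i}(r-L_i\ell)\,d\ell=\frac{\theta r^2}{2L_i}.$$

(iii) Let $\ell$ be the travel of node $i$ during $[a,t]$. Since $\tilde p_j-p_j(a)\in C$ for all $j$, inequality (11) gives $L_i|\Delta|=r_i(\tilde p)\ge r_i(p(a))-L_i\ell$.

By (i)–(iii), a round decreases $q$ by at least

$$\frac\theta2\sum_i\frac{r_i^2}{L_i}\ge\frac{\theta}{2\Lambda}\Big(\sum_ir_i\Big)^2,$$

where the residuals are evaluated at $p(t_k)$. Now (17) follows from (10). Q.E.D.

Suppose that $q$ has minimizers and that every $p(t_k)$ is within distance $R$ of them. Then $q(p(t_k))-\min q\le R\|s(p(t_k))\|_1$. By (17), the reciprocal of this error grows by at least $\theta^3/(8\Lambda R^2)$ in each round, so

$$q(p(t_k))-\min q\le\frac{8\Lambda R^2}{\theta^3k}. \tag{18}$$

Convergence of the cost does not settle the matter. The prices might drift together forever, and with unbounded delays the buffer contents could then stay far from the true prices. We now show that this does not happen.

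Divide an admissible sequence into *phases* as follows. If a phase begins at $p$ and $s(p)\ne0$, its *leader* is a node $i$ with the largest residual $r_i(p)$. The phase is complete as soon as the leader has traveled at least $r_i(p)/L_i$, and the next phase then begins. If $s(p)=0$, then (16) allows no further movement. By (10) and Proposition 4(ii), a complete phase decreases $q$ by at least

$$\frac{\theta^3}{8n^2\max_iL_i}\,\|s(p)\|_1^2. \tag{19}$$

**Proposition 5:** Let Assumption 1 hold and let $(v,\theta)$ be compatible. For every $G_0$ there is a constant $\Gamma$ with the following property. In any admissible sequence that starts at a point $p$ with $G(p)\le G_0$, each node travels at most $\Gamma\sqrt{G(p)}$.

**Proof:** It is enough to consider finite sequences. We use induction on $n$, and do not assume that the network is connected. For $n=1$ the surplus is zero and nothing moves.

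For a nonempty proper subset $U$ of $N$, consider the subnetwork induced by $U$. Fix the flows on the arcs between $U$ and its complement at their values in $f^*$, and absorb them in the supplies. This subproblem satisfies the hypotheses with the same $v$, $\theta$ and $L_i$. Its optimal flow is the restriction of $f^*$, so its function $G_U$ is the part of the sum (12) taken over the arcs within $U$. In particular $G_U\le G$. Let $\Gamma_U$ be its constant, given by the induction hypothesis.

By Proposition 3 we can choose $\gamma$ such that, whenever $G(p)\le G_0$,

$$\operatorname{dist}(p,P^*)\le\gamma\sqrt{G(p)},\qquad r_i(p)/L_i\le\tfrac12\gamma\sqrt{G(p)}\quad\text{for all }i.$$

Put $H=6/\theta$, and choose $X$ larger than $H^n\gamma$ and larger than every $\Gamma_U$.

Consider a phase, complete or not, that begins with $G=\epsilon^2>0$. Since $G$ does not increase, all steps in the phase have length at most $\gamma\epsilon/2$, and the leader travels at most $\gamma\epsilon$. We claim that every node travels less than $4^nX\epsilon$. Suppose that some node $j$ does not.

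*Step 1: Separation of fast and slow nodes.* We construct time intervals $I_m$ and sets $B_m$ of $m$ nodes such that, during $I_m$,

- each node of $B_m$ travels at most $\sigma_m=H^{m-1}\gamma\epsilon$;
- node $j$ travels at least $4^{n-m+1}X\epsilon$.

Let $I_1$ be the phase and let $B_1$ consist of the leader. Given $I_m$, cut it into three consecutive intervals, each containing at least a quarter of the travel of $j$. This is possible because no step exceeds an eighth of that travel. If a node outside $B_m$ travels at most $H\sigma_m$ in one of the three intervals, call that interval $I_{m+1}$ and add the node to $B_m$. Otherwise stop.

Node $j$ is never added, because it travels at least $X\epsilon>H\sigma_m$ in each of the three intervals. The construction therefore stops with $m\le n-1$. We obtain times $a_0<a_1<a_2<a_3$, a number $\sigma\ge\gamma\epsilon$, and a partition of $N$ into nonempty sets $B$ and $U$, with the following properties:

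- each node of $B$ travels at most $\sigma$ during $[a_0,a_3]$;
- each node of $U$ travels more than $H\sigma$ in each of the three subintervals;
- $j\in U$, and $j$ travels at least $X\epsilon$ during $[a_1,a_2]$.

*Step 2: The arcs between $U$ and $B$ carry their optimal flows during $[a_1,a_2]$.* Choose $p',p''\in P^*$ within distance $\gamma\epsilon$ of $p(a_0)$ and $p(a_3)$, respectively. Let $i\in U$, $h\in B$ and $t\in[a_1,a_2]$. Put

$$y'=p'_i-p'_h,\qquad y=p_i(t)-p_h(t),\qquad y''=p''_i-p''_h.$$

Adding the steps of node $i$ gives $p_i(t)-p_i(a_0)=\lambda(v+u)$ with $|u|\le\theta$. Here $\lambda$ is at least half the travel of node $i$, so $\lambda\ge H\sigma/2$. The vector $y-y'$ differs from $\lambda(v+u)$ by at most $\sigma+2\gamma\epsilon\le3\sigma\le\theta\lambda$. Hence $y-y'\in C(2\theta)$. The same argument on $[t,a_3]$ gives $y''-y\in C(2\theta)$.

Consider an arc joining $i$ and $h$, in either orientation. Its flow is optimal at both $p'$ and $p''$. By (8), the deviation of its flow at $p(t)$ from the optimal flow lies in both $D$ and $-D$, and so is zero. The term of this arc in (12) is therefore zero as well.

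*Step 3: Conclusion.* During $[a_1,a_2]$ the nodes of $U$ have the same surpluses as in the subproblem on $U$. Their steps also change $G$ and $G_U$ by equal amounts. These steps thus form an admissible sequence for the subproblem, starting with $G_U\le\epsilon^2$. So node $j$ travels at most $\Gamma_U\epsilon<X\epsilon$ during $[a_1,a_2]$. This contradiction proves the claim.

By (14) and (19), each complete phase multiplies $G$ by at most a fixed factor less than one. The bounds $4^nX\epsilon$ for successive phases are therefore dominated by a geometric series. Its sum gives $\Gamma$. Q.E.D.

We can now prove the main result.

**Proposition 6:** Let Assumptions 1 and 2 hold, and let $(v,\theta)$ be compatible, for example as in Proposition 1. For any initial prices and buffer contents, the sequence generated by the ACM converges to some $p^\infty\in P^*$. The buffer values used by the nodes converge to the corresponding coordinates of $p^\infty$. Furthermore there are constants $c_0$ and $\rho<1$ such that

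$$\|p(t)-p^\infty\|_\infty+\max_{(i,j)\in A}|f_{ij}(p(t))-f^*_{ij}|\le c_0\rho^k,\qquad t\ge t_k. \tag{20}$$

These constants depend only on the problem, on $v$, $\theta$ and the $L_i$, and on an upper bound for $G(p(t_0))$.

**Proof:** By Proposition 4, the sequence is admissible from $t_0$ on, so $G$ does not increase. By (14) and (17),

$$G(p(t_{k+1}))\le\Big(1-\frac{\theta^3}{8\Lambda\beta^2}\Big)G(p(t_k)).$$

Apply Proposition 5 to the sequence that starts at any $t\ge t_0$. The remaining travel of each node is at most $\Gamma\sqrt{G(p(t))}$. Hence $p(t)$ has a limit $p^\infty$, with $G(p^\infty)=0$ and $\|p(t)-p^\infty\|_\infty\le\Gamma\sqrt{G(p(t))}$. Together with (13) this gives (20). The statement about the buffers follows from $\tau_j(t)\to\infty$. Q.E.D.

The constants in (20) involve Hoffman's constant and can be large. Without arc constraints the rate is explicit. Suppose that every $F_{ij}=R^K$, that $\mu_{ij}=\mu$ and $M_{ij}=M=\kappa\mu$, and that the underlying undirected graph has finite diameter $d$. Choose $p^*\in P^*$ so that $z=p^*-p$ vanishes at one node, and put $Q=\sum_{(i,j)\in A}|z_i-z_j|^2$. Each $g^*_{ij}$ is strongly convex with modulus $1/M$, so

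$$G(p)\le\|s(p)\|_1\sqrt{dQ}-\frac Q{2M}\le\frac{dM}2\|s(p)\|_1^2.$$

Take the smallest permitted $L_i$ and $\theta=1/(7\kappa)$. By (17), each round multiplies $G$ by at most $1-\theta^3/(8|A|d\kappa)$.

Proposition 6 also applies to linear multicommodity problems after regularization. If a linear program has an optimal solution, then for all sufficiently small $\epsilon>0$ the solution obtained after adding $\epsilon|f|^2$ to its cost is optimal for the linear program [17]. The regularized costs have $\kappa=1$, so the cone does not depend on $\epsilon$.

## 4. General Strongly Convex Costs

Proposition 1 requires smooth costs, polyhedral constraints, and a bound $\kappa$ known to all nodes. One additional scalar per node removes these requirements. The construction does not even need a network, because (b) asks for conservation only in the direction $v$. Enlarging a system so that its interactions acquire a sign is reminiscent of a construction of Smale [18].

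Let $\Phi(x_1,\dots,x_n)$, with $x_i\in R^K$ and $n\ge2$, be convex and differentiable. Suppose that $\nabla_i\Phi$ is Lipschitz in $x_j$ with constant $L_{ij}=L_{ji}$. Call distinct nodes $i$ and $j$ neighbors if $L_{ij}>0$, and suppose that the resulting graph is connected. Give node $i$ the price $p_i=(z_i,x_i)\in R^{K+1}$, and define

$$q(p)=\Phi(x)+\frac12\sum_{i<j}L_{ij}(z_i-z_j)^2,\qquad v=(1,0,\dots,0),\qquad\theta=\frac14,\qquad L_i=\sum_jL_{ij}. \tag{21}$$

**Proposition 7:** Let $\Phi$ be bounded below, and apply the ACM to (21) under Assumption 2. Then $\Phi(x(t))\to\inf\Phi$ from any initial state. If the minimizers of $\Phi$ form a nonempty compact set, the error after $k$ rounds is $O(1/k)$.

**Proof:** Properties (a) and (b) are immediate. For (c), change a single price $p_j$, $j\ne i$, by $c\in C$. The resulting change $d$ in $s_i$ satisfies $v\cdot d=L_{ij}\,v\cdot c$ and $|d|\le L_{ij}|c|$. Since $v\cdot c\ge\frac34|c|$, we have $d\in D$. Changing the prices one at a time gives (c). So Proposition 4 applies, and $q(p(t))$ is nonincreasing from $t_0$ on. Note that $\Phi\le q$ and $\inf\Phi=\inf q$.

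If $s(p(t))=0$ for some $t\ge t_0$, the method has stopped at a minimizer. Otherwise, by Proposition 4(iii), the sequence from $t_0$ on consists of infinitely many complete phases. Let $p^m$ be the starting point of the $m$th phase and let $\delta_m^2$ be the decrease of $q$ during it. Then $\sum_m\delta_m^2<\infty$, and (19) gives $\|s(p^m)\|_1=O(\delta_m)$.

Before its last step, the leader $i$ travels less than $r_i(p^m)/L_i$. Its last step $\Delta$ satisfies $\theta L_i|\Delta|^2\le\delta_m^2$ by (16). So the leader travels $O(\delta_m)$.

The numbers $-v\cdot s_i$ are obtained by applying the Laplacian of a connected weighted graph to $z$. Hence all differences $z_i-z_j$ at $p^m$ are $O(\delta_m)$. Comparison with the leader shows that every $z_j$ increases by $O(\delta_m+\delta_{m+1})$ during the phase. Since $|c|\le\frac43v\cdot c$ on $C$, the same bound holds for $\|p^{m+1}-p^m\|_\infty$.

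By the Cauchy–Schwarz inequality, $\|p^m\|_\infty=O(\sqrt m)$. For any fixed $\bar p$, convexity now gives

$$q(p^m)-q(\bar p)\le\|s(p^m)\|_1\|p^m-\bar p\|_\infty=O(\delta_m\sqrt m).$$

Square summability implies $\liminf\delta_m\sqrt m=0$. Thus $\lim q(p(t))\le q(\bar p)$ for every $\bar p$, which proves the first assertion.

If the minimizers of $\Phi$ form a nonempty compact set, then $x$ and the differences $z_i-z_j$ are bounded on each level set of $q$. So (18) applies. Q.E.D.

**Proposition 8:** Let (1) be feasible, with closed, strongly convex arc costs. On each connected component of the network, take $\Phi$ to be the dual function (3), and apply the ACM to (21) under Assumption 2. Then the flows $f_{ij}(x(t))$ converge to $f_{ij}^*$ from any initial state.

**Proof:** The optimal cost $V(b)$ of (1) is a proper convex function of the supplies. It is lower semicontinuous because the total cost has compact level sets. Hence $V(b)=V^{**}(b)=-\inf\Phi$, which means that the function $G$ of (12) has infimum zero. By Proposition 7, $G(x(t))\to0$. The conclusion follows from (13). Q.E.D.

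This result does not require the dual problem to have an optimal solution.

In the network case we may take $L_{ij}$, for $i\ne j$, to be the sum of $1/\mu$ over the arcs joining $i$ and $j$. The variable $z$ is then the price of a fictitious commodity with zero supplies and arc costs $\mu_{ij}f^2/2$. Since $v\cdot c\ge\frac34|c|$ holds on all of $C(1/2)$, the pair $(v,1/4)$ is compatible with the enlarged costs. Under Assumption 1, Proposition 6 therefore gives linear convergence for this version too, and each node needs only the data of its own arcs and its own supply.

## 5. Divergence of Methods that Balance Each Node

A node running the ACM may come to rest with a nonzero surplus and remain there until its neighbors move. We finish by showing why methods that always remove the surplus fail.

Call a method *balancing* if the nodes exchange only prices and the following holds. Whenever a node keeps computing with fixed buffer contents, its price converges to a value at which the surplus computed from those contents is zero. For positive definite quadratic costs this includes exact relaxation, under-relaxation with any fixed factor, and the gradient method with any fixed stepsize in $(0,1/L_i]$.

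**Example:** Let $K=2$, let all supplies be zero, and put

$$u_0=\binom10,\quad u_1=\binom0{-1},\quad u_2=\binom{-1}1,\qquad S=\sum_{k=0}^2u_ku_k^T=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

Join a hub, node 3, to three leaves $0,1,2$ and to a reference node 4 whose price is fixed at zero. The arc to node $k$ has cost $\frac12f^TW_k^{-1}f$, where

$$W_k=u_ku_k^T+\epsilon S\quad(k=0,1,2),\qquad W_4=\epsilon S.$$

For $\epsilon>0$, each cost is a positive combination of the squares of the two commodity flows and the square of their sum. The unique optimal price vector is zero.

**Proposition 9:** For all sufficiently small $\epsilon>0$, every balancing method has a run on this example in which the flows are unbounded. The run satisfies Assumption 2, and every message that is sent is delivered immediately. The same holds if node 4 is deleted and no price is fixed.

**Proof:** Read leaf indices modulo 3, and first suppose that nodes are balanced exactly. We describe stages $t=0,1,\dots$ and write $x(t)$ for the hub price computed in stage $t$. At the start of stage $t$:

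- the hub's buffer for leaf $s$ contains $x(s)$, for $s=t-7,t-6,t-5$;
- leaf $s$ has price $x(s)$, for $s=t-4,t-3,t-2$;
- the buffer of leaf $t-1$ contains $x(t-1)$.

For $t=0$ this prescribes the initial state in terms of arbitrary vectors $x(-7),\dots,x(-1)$.

In stage $t$ the hub first balances itself. Leaf $t-1$ then sends its price to the hub and balances itself, which amounts to copying its buffer. Finally the hub sends $x(t)$ to leaf $t$. The description above now holds for $t+1$, and

$$x(t)=\frac1{1+4\epsilon}\,S^{-1}\sum_{s=t-7}^{t-5}W_{s\bmod3}\,x(s). \tag{22}$$

Three stages act on the last seven values of $x$ by a matrix $T_\epsilon$ that is continuous in $\epsilon\ge0$.

Let $\lambda>1$ solve $3\lambda^7=(\lambda+1)^2$. Such a root exists because the left side is the smaller one at $\lambda=1$. Define

$$x(t)=\sum_{s=t-7}^{t-5}(-\lambda)^sS^{-1}u_s.$$

The number $u_k^TS^{-1}u_l$ equals $2/3$ if $k=l$ and $-1/3$ otherwise. Hence

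$$u_t\cdot x(t)=-(-\lambda)^{t-7}\,\frac{(\lambda+1)^2}3=(-\lambda)^t.$$

So $x$ is a nonzero solution of (22) for $\epsilon=0$, and $x(t+3)=-\lambda^3x(t)$. By continuity, for small $\epsilon>0$ the matrix $T_\epsilon$ has an eigenvalue $\zeta$ with $|\zeta|>1$.

For a general balancing method, let a node that is to balance itself keep computing until it is within distance 1 of the balancing price. This adds a bounded error to (22). Let $Y_m$ be the value of a left eigenvector for $\zeta$ on the state after $3m$ stages. Then $|Y_{m+1}|\ge|\zeta||Y_m|-c_1$ for a constant $c_1$. If $|Y_0|>c_1/(|\zeta|-1)$, then $|Y_m|\to\infty$. Thus $x(t)$ is unbounded, and so is the flow between the hub and node 4.

If node 4 is deleted, the factor $1+4\epsilon$ in (22) becomes $1+3\epsilon$, and again $|Y_m|\to\infty$. Constant sequences are now fixed by $T_\epsilon$, so the left eigenvector annihilates them. Hence $x(t)-x(t-1)$ is unbounded. Up to a bounded error, this is the tension between the hub and leaf $t-1$ at the end of stage $t$. Q.E.D.

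With all nodes computing, the ACM converges on this network under every schedule allowed by Assumption 2, by Proposition 6. It differs from the divergent gradient method only by the projection in (5).
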